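# Minimax Rates for Functional Data with Change Points in Unknown Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal (2018) described the evolution of a sequence of curves by letting each wavelet coefficient change once, at its own time. We study this model when the orthonormal basis of features is unknown. The observations are independent and Gaussian, the noise eigenvalues are of order $k^{-\alpha}$, and the means lie in a Sobolev ball of order $s$ in the noise eigenbasis, with $s>0$ if $\alpha\le1$. We determine the minimax rate for estimating the $n$ means under average squared error, up to logarithmic factors in three boundary cases and up to constants otherwise. In white noise with $s>1/2$, the rate is $n^{-s/(s+1)}$. For means that are only bounded in norm, it is $n^{-1/(3-\alpha)}$ for $1<\alpha<\sqrt3$ and $n^{-(\alpha+2)/(\alpha+3)}$ for $\alpha>\sqrt3$. For $\alpha>1$, one estimator attains these rates without knowing the features, the covariance or the smoothness. It is not claimed to be computationally efficient. Dimension reduction can lose a power of $n$: for bounded means in Brownian noise, the whole sequence can be estimated at rate $n^{-4/5}$, but an estimator based on a prescribed finite number of principal components cannot beat $n^{-2/3}$ even for the first component.

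## 1 Introduction

Most change point methods for functional data assume that the whole curve changes at once. Berkes et al. (2009) tested for such a change through the leading principal components. Aue et al. (2018) detected and dated it without dimension reduction, and Kutta et al. (2025) gave a multiscale method for several changes. Bastian and Dette (2024) treated means that vary gradually in time. Li and Ghosal (2018) proposed a different picture, in which a curve has many features, each feature changes at most once, and the visible evolution is the accumulation of these changes. They took the features to be wavelet coefficients and studied posterior consistency for a fixed number of curves as the noise vanishes. Bücher and Decker (2026) and Tang et al. (2026) also allowed a separate change point in each component of a high-dimensional functional series. In the last three papers, the components that change are given in advance.

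In this paper, we ask how well such an evolution can be recovered when the features are not given. A single change in a feature that is not a wavelet moves many wavelet coefficients, so two such changes will generally violate the wavelet model. We assume only that each coefficient changes at most once in *some* orthonormal basis. We know of no earlier rates for this class.

Let the noise be Gaussian and independent over time, with eigenvalues of order $k^{-\alpha}$. Let the means have Sobolev smoothness $s\ge0$ in the noise eigenbasis, with $s>0$ if $\alpha\le1$. Put $\gamma=\max(1,2s)$, and let $\alpha_*\in(1,\sqrt3\,]$ be the positive root of
$$\alpha^2+(\gamma-1)\alpha=\gamma+2 .$$
We show that the minimax average squared error is of order $n^{-\rho}$, where
$$
\frac1\rho=\begin{cases}
1+\dfrac1\gamma+\dfrac{1-\alpha}{2s}, & 0\le\alpha\le1,\\[2mm]
1+\dfrac{2-\alpha}{\gamma}, & 1<\alpha\le\alpha_*,\\[2mm]
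1+\dfrac1{\gamma+\alpha+1}, & \alpha>\alpha_* .
\end{cases}\tag{1}
$$
The upper bound has an extra factor $\log n$ when $\alpha\in\{1,\alpha_*\}$, and the lower bound loses a factor $\log n$ when $s=1/2$.

Two mechanisms produce these rates. First, the increments of the means are orthogonal, and a Sobolev ball contains few large orthogonal vectors. Smoothness of the curves therefore limits the number of large changes. Second, orthogonality acts like an error-correcting code. The inner product of two increments over the noisy directions is the negative of their inner product over the remaining, quiet directions. The quiet directions thus carry information about the noisy ones. For $\alpha>1$, we extract it by a factor analysis of their Gram matrix. Theorem 3 shows that discarding them can cost a power of $n$.

The tools have known sources. Curves with orthogonal increments are the Wiener spirals of Kolmogorov (1940) and the crinkled arcs of Halmos (1982). The passage from step function approximation to risk bounds follows Birgé and Massart (2001) and Li et al. (2019). Lemma 2 adapts the randomized range finder of Halko et al. (2011). Fitting a diagonal plus a low rank matrix is classical in factor analysis; see Saunderson et al. (2012).

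## 2 Model

We observe
$$Y_i=f_i+\varepsilon_i,\qquad \varepsilon_i=\sum_{k\ge1}\sqrt{\lambda_k}\,Z_{ik}\,\phi_k,\qquad i=1,\dots,n, \tag{2}$$
where $f_i\in H=L_2[0,1]$, the $Z_{ik}$ are independent standard normal variables, and $(\phi_k)$ is an orthonormal basis. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ of the noise covariance $\Sigma$ satisfy
$$\lambda_k\le Ak^{-\alpha}. \tag{3}$$
For $\alpha>1$ the observations belong to $H$. For $\alpha\le1$, (2) means that the variables $\langle Y_i,g\rangle$, $g\in H$, are observed. White noise has $\alpha=0$, and Brownian motion has $\alpha=2$.

For an orthonormal basis $(e_k)$, put $\|g\|_s^2=\sum_kk^{2s}\langle g,e_k\rangle^2$. Let $\mathcal F_n(s,R)$ consist of the sequences $f=(f_1,\dots,f_n)$ with the following properties:

1. $\|f_i\|_s\le R$ for every $i$.
2. There is an orthonormal basis $(\psi_j)$, depending on $f$, such that each sequence $i\mapsto\langle f_i,\psi_j\rangle$ changes its value at most once.

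When $s=0$, the basis $(e_k)$ plays no role. The loss is
$$\ell(\hat f,f)=\frac1n\sum_{i=1}^n\|\hat f_i-f_i\|^2 .$$
We assume throughout that $s>0$ if $\alpha\le1$. The constants in $\lesssim$ and $\asymp$ depend only on $s,\alpha,R,A$, and $n$ is larger than such a constant.

Property 2 holds if and only if the increments $f_{i+1}-f_i$ are mutually orthogonal. Indeed, under property 2 they have disjoint supports in the basis $(\psi_j)$. Conversely, the nonzero orthogonal increments can be normalized and completed to a basis. In particular,
$$\sum_{i<n}\|f_{i+1}-f_i\|^2=\|f_n-f_1\|^2\le4R^2. \tag{4}$$

**Lemma 1.** *Let $f\in\mathcal F_n(s,R)$ and $a_1<b_1\le a_2<b_2\le\dots\le a_t<b_t$. The vectors $D_u=f_{b_u}-f_{a_u}$ are orthogonal, and $\min_u\|D_u\|^2\lesssim t^{-\gamma}$. Moreover, for each integer $Q\ge1$ there is a sequence $g$ with at most $Q$ constant pieces and $\max_i\|f_i-g_i\|^2\lesssim Q^{-\gamma}$.*

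*Proof.* The $D_u$ are sums of disjoint sets of increments, so they are orthogonal. By (4), the minimum is at most $4R^2/t$. If it is positive, the numbers $c_k=\sum_u\langle D_u,e_k\rangle^2/\|D_u\|^2$ lie in $[0,1]$ and sum to $t$. Hence
$$\frac{4R^2t}{\min_u\|D_u\|^2}\ge\sum_u\frac{\|D_u\|_s^2}{\|D_u\|^2}=\sum_kk^{2s}c_k\ge\sum_{k\le t}k^{2s}\ge\frac{t^{2s+1}}{2s+1}.$$
Thus the minimum is at most $Ct^{-\gamma}$.

For the last statement, scan the sequence and start a new piece whenever the squared distance from the first member of the current piece exceeds $CQ^{-\gamma}$. By the first statement, this happens fewer than $Q$ times. ∎

We regard $m$ elements of $H$ as the rows of a matrix $X$, with Gram matrix $XX^T$, operator norm $\|X\|_{\rm op}$ and Hilbert–Schmidt norm $\|X\|_F$. For a subspace $V\subset\mathbb R^m$, the orthogonal projection $\Pi_V$ acts on $X$ from the left. The vectors supported on $S\subset\{1,\dots,m\}$ form the subspace $\mathbb R^S$.

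We use two standard Gaussian inequalities (Gordon, 1985; Davidson and Szarek, 2001). If $N$ has $t$ independent $\mathrm N(0,\Gamma)$ rows, and $G$ is a $t\times k$ standard Gaussian matrix with $k\le t$, then for $x>0$,
$$
\begin{aligned}
&\mathbb P\big\{\|N\|_{\rm op}>\sqrt{\operatorname{tr}\Gamma}+(\sqrt t+x)\|\Gamma\|_{\rm op}^{1/2}\big\}\le e^{-x^2/2},\\
&\mathbb P\big\{s_{\min}(G)<\sqrt t-\sqrt k-x\big\}\le e^{-x^2/2}.
\end{aligned}\tag{5}
$$

## 3 Estimation Procedure

Let $n'$ be the largest power of 2 with $5n'\le n$. Divide the time points into $n'$ consecutive groups, each of size between 5 and 10. For $a=1,\dots,5$, the $a$th members of the groups form *series $a$*, whose mean $f^{(a)}$ belongs to $\mathcal F_{n'}(s,R)$. The five series are independent, and (4) gives
$$\ell(f^{(a)},f^{(b)})\le4R^2/n'. \tag{6}$$
We estimate $f^{(1)}$ and assign the same value to all members of a group. By (4), this changes the loss by at most a constant factor and a term of order $1/n$. Until the end of Section 5, we write $n$ for $n'$.

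We build a finite list of candidates without using series 3. The estimator $\hat f$ is the candidate $g$ that minimizes
$$\sum_i\big(\|g_i\|^2-2\langle Y^{(3)}_i,g_i\rangle\big). \tag{7}$$
A *$Q$-segmentation* on a closed subspace of $H$ is the least squares fit, with at most $Q$ constant pieces, to the projection of series 2 on that subspace.

### 3.1 Rough Noise

For $\alpha\le1$, the candidates are the $Q$-segmentations on $\operatorname{span}(e_1,\dots,e_K)$, where $Q\le n$ and $K\in\{1,2,4,\dots,2^n\}$.

### 3.2 Square-Integrable Noise

For $\alpha>1$, the construction uses only the inner product of $H$. It has four steps.

*Step 1: finding the noisy directions.* List the differences $Y^{(5)}_i-Y^{(4)}_i$ in a uniformly random order. Let $\mathcal E_q$ be the span of the first $q$ of them, with $\mathcal E_0=\{0\}$. For $p=1,2,4,\dots,n/2$, define the *block* $\mathcal B_p=\mathcal E_{2p-1}\cap\mathcal E_{p-1}^\perp$. Its dimension is at most $p$.

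*Step 2: transforming in time.* Apply the orthonormal Haar transform in the time index, multiplied by $n^{-1/2}$, to series 1 and 2. For $m=1,2,4,\dots,n/2$, *level $m$* has one row for each of the $m$ dyadic intervals of length $n/m$. The overall average is treated as one more level with $m=1$. The rows have independent $\mathrm N(0,\Sigma/n)$ errors, and $\ell$ becomes the sum of the squared errors of all rows.

*Step 3: reading the quiet directions.* Fix a level $m$ and an integer $1\le q\le m$. Let $X$ contain the rows of series 1 at this level, projected on $\mathcal E_q^\perp$. Rank its rows by decreasing norm. Let $T_0$ contain the first $q$ rows, and let $T_l$ contain those with ranks in $(2^{l-1}q,2^lq]$, for $1\le l\le L=\lceil\log_2(m/q)\rceil$.

For each $l\ge1$, choose a diagonal matrix $\hat D_l$ and a symmetric matrix $\hat H_l$ of rank at most $5q$ for which
$$\big\|X_{T_l}X_{T_l}^T-\hat D_l-\hat H_l\big\|_{\rm op} \tag{8}$$
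is within $n^{-2}$ of its infimum. Taking the first such pair in a countable dense set makes the choice measurable. Regard the range of $\hat H_l$ as a subspace of $\mathbb R^{T_l}$, and define
$$\mathcal V_{m,q}=\Big\{\mathbb R^{T_0}+\sum_{l=1}^L\operatorname{range}(\hat H_l)+\mathbb R^S:\ |S|\le8q(L+1)\Big\}.$$
With $\Lambda=\log(em/q)$, we have
$$\max_{V\in\mathcal V_{m,q}}\dim V\lesssim q\Lambda,\qquad \log|\mathcal V_{m,q}|\lesssim q\Lambda^2. \tag{9}$$

*Step 4: forming the candidates.* A candidate is specified by a power of two $K\le n$ and by an integer $q(m,p)\in\{1,\dots,m\}$ for every level $m$ and block $p<K$. On $\mathcal E_{K-1}^\perp$, it is the $K$-segmentation. At level $m$ and block $p$, it is $\Pi_{\hat V}X'$, where $X'$ is the corresponding part of series 2 and $\hat V\in\mathcal V_{m,q(m,p)}$ minimizes $\|X'-\Pi_VX'\|_F$.

In both cases, the logarithm of the number of candidates is $O(\log^3n)$.

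## 4 Recovery of the Noisy Directions

In this section $\alpha>1$. Let $\Gamma_q$ be the covariance of the noise projected on $\mathcal E_q^\perp$. Put $\mu_0=\lambda_1$ and
$$\mu_q=\|\Gamma_q\|_{\rm op}+q^{-\alpha}+\frac1{nq},\qquad 1\le q\le n.$$
The $k$th eigenvalue of $\Gamma_q$ is at most $\min(\mu_q,\lambda_k)$. Therefore
$$\operatorname{tr}\Gamma_q\lesssim q\mu_q,\qquad q\ge1. \tag{10}$$

**Lemma 2.** *For $1\le q\le n$, we have $\mathbb E\mu_q\lesssim q^{-\alpha}+1/(nq)$.*

*Proof.* We may assume $q\ge8$, since $\|\Gamma_q\|_{\rm op}\le\lambda_1$. The differences in Step 1 have the form $\Delta_i+\sqrt2z_i$, where the $z_i$ are independent $\mathrm N(0,\Sigma)$ and the $\Delta_i$ are orthogonal. By (4), at least $3n/4$ indices satisfy $\|\Delta_i\|^2\le16R^2/n$. By Hoeffding's inequality for sampling without replacement, the first $q$ differences include $t=\lceil q/2\rceil$ such indices with probability at least $1-e^{-q/8}$. Condition on an ordering of this kind and retain $t$ of these indices.

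In the basis $(\phi_k)$, split the coordinates after the first $\lfloor t/4\rfloor$. The retained $z_i$ form the matrix $[G_1\Sigma_1^{1/2},G_2\Sigma_2^{1/2}]$, with $G_1,G_2$ standard Gaussian. By (3) and (5), outside an event of probability $2e^{-cq}$,
$$s_{\min}(G_1)\ge\sqrt t/4,\qquad\|G_2\Sigma_2^{1/2}\|_{\rm op}^2\lesssim q^{1-\alpha}.$$

Let $v=(v_1,v_2)$ be a unit vector orthogonal to $\mathcal E_q$. Summing over the retained indices and using the orthogonality of the $\Delta_i$, we get
$$2\sum_i\langle z_i,v\rangle^2=\sum_i\langle\Delta_i,v\rangle^2\le16R^2/n.$$
It follows that $t\|\Sigma_1^{1/2}v_1\|^2\lesssim n^{-1}+q^{1-\alpha}$. Also $\|\Sigma_2^{1/2}v_2\|^2\lesssim q^{-\alpha}$. Thus $\|\Gamma_q\|_{\rm op}\lesssim q^{-\alpha}+1/(nq)$. The exceptional events contribute $O(e^{-cq})$ to the expectation. ∎

The next lemma is deterministic and contains the error-correcting property. It needs no condition on the spectrum of $U$ or on how $U$ is spread over the rows.

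**Lemma 3.** *Let the rows of $[U,W]$ be mutually orthogonal, where $U$ has at most $q$ columns and every row of $W$ has norm at most $\beta$. Let $X=W+N$ with $\|N\|_{\rm op}\le\zeta$. Suppose that $(\hat D,\hat H)$ minimizes $\|XX^T-\hat D-\hat H\|_{\rm op}$, to within $\zeta^2$, over diagonal $\hat D$ and symmetric $\hat H$ of rank at most $5q$. Then there is a set $S$ of at most $8q$ rows such that $V=\operatorname{range}(\hat H)+\mathbb R^S$ satisfies*
$$\|(I-\Pi_V)U\|_{\rm op}^2\le\min(2\beta^2,\,24\beta\zeta).$$

*Proof.* The matrix $D=UU^T+WW^T$ is diagonal. Denote its diagonal entries by $d_i$ and the rows of $U$ by $u_i$. Bessel's inequality gives $\sum_{d_i>0}\|u_i\|^2/d_i\le q$. Hence $S_1=\{i:\|u_i\|^2>d_i/2\}$ has at most $2q$ elements, and $d_i\le2\beta^2$ outside $S_1$.

Let $J$ be the coordinate projection that sets the coordinates in $S_1$ to zero. Then $\|JW\|_{\rm op}^2\le\|JDJ\|_{\rm op}\le2\beta^2$, so
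$$JXX^TJ=J(D-UU^T)J+\Xi,\qquad\|\Xi\|_{\rm op}\le\eta:=3\beta\zeta+\zeta^2. \tag{11}$$
The symmetric matrix $XX^T-JXX^TJ$ has rank at most $4q$. Thus the infimum in the statement is at most $\eta$, and $\hat\Xi=XX^T-\hat D-\hat H$ has norm at most $2\eta$. Substituting in (11), we obtain
$$J(D-\hat D)J=J(UU^T+\hat H)J+(J\hat\Xi J-\Xi). \tag{12}$$
The left side is diagonal. On the right side, the first term has rank at most $6q$ and the second has norm at most $3\eta$. The singular values of a diagonal matrix are the absolute values of its entries. Therefore at most $6q$ diagonal entries on the left exceed $3\eta$ in absolute value. Add their indices to $S_1$ to form $S$.

Let $v$ be a unit vector orthogonal to $V$. Then $v$ vanishes on $S$, $Jv=v$ and $\hat Hv=0$. Evaluating (12) at $v$ gives $\|U^Tv\|^2\le6\eta$. We also have $\|U^Tv\|^2\le v^TDv\le2\beta^2$. Finally, $6\eta\le24\beta\zeta$ if $\zeta\le\beta$, and $2\beta^2\le2\beta\zeta$ otherwise. ∎

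Now let $\Theta$ be the mean of series 1 at level $m$. The row $\theta_I$ of a dyadic interval $I$ is a linear combination of the increments inside $I$, because its Haar vector sums to zero. Hence *the rows of $\Theta$ are orthogonal*. By the Cauchy–Schwarz inequality,
$$\|\theta_I\|^2\le\frac1n\sum_{i\in I}\big\|f^{(1)}_i-f^{(1)}_{\min I}\big\|^2\le\frac1m\big\|f^{(1)}_{\max I}-f^{(1)}_{\min I}\big\|^2 .$$
Lemma 1 shows that the $t$th largest row norm $b_t$ satisfies
$$b_t^2\lesssim t^{-\gamma}/m. \tag{13}$$

**Lemma 4.** *Let $q<m$, and let $U$ consist of the rows of $\Theta$ projected on $\mathcal E_q$. Conditionally on Step 1,*
$$\mathbb E\min_{V\in\mathcal V_{m,q}}\|(I-\Pi_V)U\|_{\rm op}^2\lesssim\Lambda^2\Big\{\frac{q\mu_q}n+\Big(\frac{\mu_q\,q^{1-\gamma}}{nm}\Big)^{1/2}\Big\}.$$

*Proof.* Write the matrix of Step 3 as $X=W+N$, where $\Theta=[U,W]$ and the rows of $N$ are independent $\mathrm N(0,\Gamma_q/n)$. For $q\le t\le m$, there are at most $e^{t\Lambda}$ sets of $t$ rows. Apply (5) with $x=y\sqrt{t\Lambda}$, $y\ge2$, to all these sets. The total failure probability is at most $\sum_{t\ge1}e^{-y^2t/4}$. In view of (10), there is a random variable $\xi\ge1$ with $\mathbb E\xi^2\lesssim1$ such that
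$$\|N_T\|_{\rm op}\le\zeta_t:=\xi\sqrt{t\Lambda\mu_q/n}\qquad\text{whenever }|T|\le t,\ \ q\le t\le m.$$
In particular, every row of $N$ has norm at most $\zeta_q$. Note also that $\zeta_t^2\ge n^{-2}$.

Consider $T_l$ with $l\ge1$, and put $t=2^{l-1}q$. This set has at most $t$ rows, and their ranks exceed $t$. The corresponding rows of $X$ therefore have norm at most $b_t+\zeta_q$, and those of $W$ have norm at most $\beta=b_t+2\zeta_q$.

Apply Lemma 3 with $\zeta=\zeta_t$. Its bound is $O(\zeta_q^2)$ if $b_t\le\zeta_q$, and it is $O(b_t\zeta_t)$ otherwise. Since $\gamma\ge1$ and $t\ge q$, (13) gives
$$b_t\zeta_t\lesssim\xi\Big(\frac{\Lambda\mu_q\,q^{1-\gamma}}{nm}\Big)^{1/2}.$$
Take $S$ to be the union of the $L$ exceptional sets. The squared operator norm of a matrix is at most the sum of those of its row blocks, and the block $T_0$ contributes zero. Since $L\lesssim\Lambda$, the result follows. ∎

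## 5 Rates of Convergence

We first record two standard facts about least squares.

**Lemma 5.** *Let $X=\Theta+N$, where the rows of $N$ are independent and centered Gaussian with covariance $\Gamma$.*

*(a) Suppose that $\operatorname{tr}\Gamma<\infty$. Let $\mathcal V$ be a finite family of subspaces of dimension at most $d\ge1$, and let $\hat V\in\mathcal V$ minimize $\|X-\Pi_VX\|_F$. Then*
$$\mathbb E\|\Pi_{\hat V}X-\Theta\|_F^2\lesssim\min_{V\in\mathcal V}\|(I-\Pi_V)\Theta\|_F^2+d\operatorname{tr}\Gamma+\|\Gamma\|_{\rm op}\log|\mathcal V|.$$

*(b) If $\hat g$ minimizes $\|g\|_F^2-2\langle X,g\rangle$ over $M$ fixed matrices, then*
$$\mathbb E\|\hat g-\Theta\|_F^2\lesssim\min_g\|g-\Theta\|_F^2+\|\Gamma\|_{\rm op}\log(2M).$$

*Proof.* In either case, let $\hat g$ be the estimator and $g$ the best approximation to $\Theta$ in the model. Then
$$\|\hat g-\Theta\|_F^2\le\|g-\Theta\|_F^2+2\langle N,\hat g-g\rangle .$$
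If $w\ge0$ and $\langle N,\hat g-g\rangle\le w\|\hat g-g\|_F$, this implies $\|\hat g-\Theta\|_F\le\|g-\Theta\|_F+2w$.

In (a), with $g=\Pi_V\Theta$, take $w=\max_{V'}\|\Pi_{V+V'}N\|_F$. Each norm has mean at most $(2d\operatorname{tr}\Gamma)^{1/2}$. In (b), take $w=\max_{g'\ne g}|\langle N,g'-g\rangle|/\|g'-g\|_F$. All the variables in these maxima are $\|\Gamma\|_{\rm op}^{1/2}$-Lipschitz functions of standard Gaussian variables. Concentration and a union bound give the required estimates of $\mathbb Ew^2$. ∎

**Theorem 1.** *Assume (2) and (3), with $s\ge0$, $\alpha\ge0$, and $s>0$ if $\alpha\le1$. With $\rho$ given by (1), the estimator of Section 3 satisfies*
$$\sup_{f\in\mathcal F_n(s,R)}\mathbb E\,\ell(\hat f,f)\lesssim\begin{cases}n^{-\rho},&\alpha\notin\{1,\alpha_*\},\\ n^{-\rho}\log n,&\alpha\in\{1,\alpha_*\}.\end{cases}$$
*No relation between $(e_k)$ and $(\phi_k)$ is required. For $\alpha\le1$, the estimator uses only the data and $(e_k)$. For $\alpha>1$, it uses only the data and a random ordering.*

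*Proof.* By Lemma 5(b) and (6), the selection (7) costs a constant factor and a term $O(n^{-1}\log^3n)$. Since $\rho<1$, it suffices to find one candidate with the stated risk.

By Lemmas 1 and 5(a), a $Q$-segmentation on a subspace with noise covariance $\Gamma$ estimates the projected means with risk at most a multiple of
$$Q^{-\gamma}+\frac Qn\big(\operatorname{tr}\Gamma+\|\Gamma\|_{\rm op}\log n\big). \tag{14}$$

*The case $\alpha\le1$.* On a $K$-dimensional subspace, the noise covariance has trace at most $\sum_{k\le K}\lambda_k$. The coordinates beyond $e_K$ contribute at most $R^2K^{-2s}$. The risk is therefore at most a multiple of
$$Q^{-\gamma}+K^{-2s}+\frac Qn\Big(\sum_{k\le K}k^{-\alpha}+\log n\Big).$$
Choose $Q\asymp n^{\rho/\gamma}$ and $K\asymp n^{\rho/(2s)}$. By (1), $QK^{1-\alpha}/n\asymp n^{-\rho}$, which proves the claim.

*The case $\alpha>1$.* We first bound the risk in one block $p$. Put $\kappa=1/(\gamma+\alpha+1)$ and choose
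$$q=q(m,p)=\min\big\{m,\ \lceil(np^{2\alpha}/m)^{\kappa}\rceil\big\}.$$
Series 2 is independent of the blocks and of the families $\mathcal V_{m,q}$, so Lemma 5(a) applies conditionally. We may compute the approximation errors for $f^{(1)}$ in place of $f^{(2)}$. By (6), this adds $O(1/n)$ in total over all levels and blocks.

In $\mathcal B_p$, the noise covariance of a row has operator norm at most $\mu_{p-1}/n$ and trace at most $p\mu_{p-1}/n$. By (9) and Lemma 2, the stochastic terms in Lemma 5(a) have expectation at most a multiple of
$$\Lambda^2\,\frac{qp^{1-\alpha}+1}{n}. \tag{15}$$

We claim that (15) also bounds the expected approximation error. This error is zero if $q=m$. If $q<m$, then
$$mq^{\gamma+\alpha+1}\ge np^{2\alpha}. \tag{16}$$
Since the block has dimension at most $p$, the squared Hilbert–Schmidt error is at most $p$ times the squared operator norm error. There are two possibilities.

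If $q<2p$, let $S$ contain the $q$ largest rows of $\Theta$. The remaining rows are orthogonal, so (13) and (16) bound the error by
$$pb_q^2\lesssim\frac{pq^{-\gamma}}m\le\frac{pq^{1+\alpha}}{np^{2\alpha}}\lesssim\frac{qp^{1-\alpha}}n .$$

If $q\ge2p$, then $\mathcal B_p\subset\mathcal E_q$. By Lemmas 2 and 4 and Jensen's inequality, the expected error is at most a multiple of
$$p\Lambda^2\Big\{\frac{q^{1-\alpha}}n+\Big(\frac{q^{1-\gamma-\alpha}}{nm}\Big)^{1/2}+\frac1{n^2}+\frac1{n\sqrt{q^\gamma m}}\Big\}.$$
The first two terms in the braces are at most $qp^{-\alpha}/n$, by $q\ge p$ and (16). The last two are at most $1/(np)$, because $p\le q\le m\le n$. This proves the claim.

Next we sum (15) over the levels. Let $Q_p=(np^{2\alpha})^{1/(\gamma+\alpha+2)}$. For $m\le Q_p$, we have $q=m$ and $\Lambda=1$. For $m>Q_p$, we have $q\le Q_p(Q_p/m)^\kappa+1$ and $\Lambda\lesssim1+\log(m/Q_p)$. Since $m$ runs through powers of 2, it follows that $\sum_mq\Lambda^2\lesssim Q_p+\log^3n$. The risk in block $p$ is thus at most a multiple of
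$$n^{-\rho_1}p^{\omega}+\frac{\log^3n}n, \tag{17}$$
where
$$\rho_1=\frac{\gamma+\alpha+1}{\gamma+\alpha+2},\qquad \omega=\frac{\gamma+2-(\gamma-1)\alpha-\alpha^2}{\gamma+\alpha+2}.$$
The sign of $\omega$ is that of $\alpha_*-\alpha$.

Finally, let $K$ be the largest power of 2 not exceeding $n^{1/(\gamma+2-\min(\alpha,2))}$. By (10), (14) and Lemma 2, the risk on $\mathcal E_{K-1}^\perp$ is at most a multiple of
$$K^{-\gamma}+\frac{K^{2-\alpha}}n+\frac1n\lesssim K^{-\gamma}.$$
Together with (17), this bounds the total risk by a multiple of
$$K^{-\gamma}+n^{-\rho_1}\sum_{p=1,2,4,\dots,K/2}p^\omega+\frac{\log^4n}n. \tag{18}$$
If $\alpha\ge2$, then $K^{-\gamma}\asymp1/n$ and $\omega<0$. If $\alpha<2$, then $n\asymp K^{\gamma+2-\alpha}$, which gives $K^{-\gamma}\asymp n^{-\rho_1}K^\omega$. Hence (18) is of order $n^{-\rho_1}$ for $\alpha>\alpha_*$, of order $n^{-\rho_1}\log n$ for $\alpha=\alpha_*$, and of order $n^{-\gamma/(\gamma+2-\alpha)}$ for $1<\alpha<\alpha_*$. These are the stated rates. ∎

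## 6 Lower Bounds

In this section, $n$ is again the number of observations, and we assume in addition that
$$\phi_k=e_k,\qquad\lambda_k\ge A^{-1}k^{-\alpha}. \tag{19}$$
The first condition is no restriction when $s=0$. The estimators may use $\Sigma$, $s$ and $R$.

**Theorem 2.** *Assume (2), (3) and (19), with $s\ge0$, $\alpha\ge0$, and $s>0$ if $\alpha\le1$. Then*
$$\inf_{\hat f}\sup_{f\in\mathcal F_n(s,R)}\mathbb E\,\ell(\hat f,f)\gtrsim\begin{cases}n^{-\rho},&s\ne1/2,\\ n^{-\rho}/\log n,&s=1/2.\end{cases}$$

*Proof.* We use Fano's inequality in the following form (see Tsybakov, 2009). Suppose that $M\ge16$ parameters are pairwise at squared distance at least $\Delta$, and that each has Kullback–Leibler divergence at most $(\log M)/4$ from a common reference distribution. Then the minimax squared error is at least a constant times $\Delta$.

*A family of evolutions.* Let $m=2h\le n$, and let $K\ge m$ satisfy $K^{2s}\lesssim m^\gamma$. Let $O$ be the orthogonal $m\times m$ cosine matrix, with
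$$O_{t0}=m^{-1/2},\qquad O_{tl}=\sqrt{2/m}\,\cos\{\pi l(t-\tfrac12)/m\},\quad1\le l<m .$$
Its partial sums $C_{tl}=\sum_{u\le t}O_{ul}$ satisfy $|C_{t0}|\le\sqrt m$ and
$$C_{tl}=\sqrt{\frac2m}\,\frac{\sin(\pi lt/m)}{2\sin\{\pi l/(2m)\}},\qquad|C_{tl}|\le\frac{\sqrt m}l,\qquad1\le l<m .$$
Let $C^+$ consist of the columns $h\le l<m$. These columns are orthogonal, with norms in $[1/2,1]$. The last row of $C^+$ is zero.

Let $G$ be any matrix with $h$ orthonormal rows supported on the coordinates $\{1\}\cup\{K+1,\dots,3K\}$. Define
$$F_t=\sqrt a\,\Big(\sum_{l=0}^{h-1}C_{tl}\,e_{l+2}+(C^+G)_t\Big),\qquad t=1,\dots,m .$$
Form the sequence $f^G$ by repeating each $F_t$ exactly $\lfloor n/m\rfloor$ times and filling the remaining places with $F_m$.

The vectors $e_2,\dots,e_{h+1}$ and the rows of $G$ form an orthonormal system. In this system, $F_t-F_{t-1}$ has the $t$th row of $\sqrt a\,O$ as its coordinates. Hence the increments are orthogonal. Moreover,
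$$\|F_t\|_s^2\lesssim a\Big(m\sum_{l=1}^ml^{2s-2}+K^{2s}\Big).$$
Thus $f^G\in\mathcal F_n(s,R)$ if $a=cm^{-\gamma}$ with a small constant $c$, provided that $s\ne1/2$. For $s=1/2$, we divide $a$ by $\log n$. This only reduces the divergences below, and it divides the separations by $\log n$. We may therefore assume $s\ne1/2$.

Write $G_k$ for the $k$th column of $G$. The properties of $C^+$ give
$$\frac1n\sum_i\langle f^G_i-f^{G'}_i,e_k\rangle^2\asymp\frac am\|G_k-G'_k\|^2, \tag{20}$$
$$\mathrm{KL}(f^G,f^{G'})\lesssim\frac{na}m\sum_kk^\alpha\|G_k-G'_k\|^2. \tag{21}$$
The reference matrix $G^0$ has $I_h$ in the coordinates $K+1,\dots,K+h$ and zeros elsewhere.

*The case $\alpha\le\alpha_*$.* There is an absolute constant $C_0$ such that at least half of the $h\times K$ sign matrices $\Omega$ satisfy $\|\Omega\|_{\rm op}\le C_0\sqrt K$. A Hamming ball of radius $hK/4$ contains at most a fraction $e^{-hK/8}$ of all sign matrices. We can therefore select at least $e^{hK/8}/2$ matrices that satisfy the norm bound and differ pairwise in at least $hK/4$ entries.

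For each of them, put $B=\Omega/(C_0\sqrt K)$. Let $G$ have $(I-BB^T)^{1/2}$ in the coordinates $K+1,\dots,K+h$, have $B$ in the coordinates $2K+1,\dots,3K$, and be zero elsewhere. Its rows are orthonormal. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, we have $\|G-G^0\|_F^2\le2h$. Also $\|G-G'\|_F^2\gtrsim h$ for distinct members.

By (20) and (21), the separations are at least of order $a$ and the divergences are $O(naK^\alpha)$. For small $c$, Fano's inequality gives the lower bound $m^{-\gamma}$ whenever
$$n\lesssim m^{\gamma+1}K^{1-\alpha}. \tag{22}$$
Choose $m\asymp n^{\rho/\gamma}$. Take $K=\lceil m^{\gamma/(2s)}\rceil$ if $\alpha\le1$, and $K=m$ if $1<\alpha\le\alpha_*$. In both cases, (1) implies (22).

*The case $\alpha>\alpha_*$.* Take $K=m$ and $0<\delta\le1$. Choose $2^{h-1}$ unit vectors $v\in\mathbb R^h$ whose pairwise distances are bounded below by an absolute constant. Let $G$ have $\delta v$ in the first coordinate, have $(I-\delta^2vv^T)^{1/2}$ in the coordinates $K+1,\dots,K+h$, and be zero elsewhere. Its rows are orthonormal, and
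$$\|I-(I-\delta^2vv^T)^{1/2}\|_F\le\delta^2 .$$
By (20), the separations in the first coordinate alone are of order $a\delta^2/m$. By (21), the divergences are at most a multiple of
$$\frac{na}m\,(\delta^2+K^\alpha\delta^4). \tag{23}$$
Choose $m\asymp n^{1/(\gamma+\alpha+2)}$ and $\delta^2=m^{-\alpha}$. Then (23) is $O(cm)$. For small $c$, Fano's inequality gives the lower bound $m^{-\gamma-\alpha-1}\asymp n^{-\rho}$. ∎

The last construction also measures what is lost by keeping only the leading principal components.

**Theorem 3.** *Assume the conditions of Theorem 2, with $s\ne1/2$. Let $d=d_n$ be a positive integer with $d^{2s}\le n^{\gamma/(\gamma+2)}$, so that $d$ is arbitrary when $s=0$. Every estimator $\hat u\in\mathbb R^n$ based only on the scores $\langle Y_i,e_k\rangle$, $i\le n$, $k\le d$, satisfies*
$$\sup_{f\in\mathcal F_n(s,R)}\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat u_i-\langle f_i,e_1\rangle\big)^2\gtrsim n^{-(\gamma+1)/(\gamma+2)} .$$

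*Proof.* Use the last construction with $m\asymp n^{1/(\gamma+2)}$, $K=\max(m,d)$ and $\delta=1$. The assumption on $d$ gives $K^{2s}\lesssim m^\gamma$. The coordinates beyond $K$ are not observed, so the second term of (23) is absent. The divergences are $O(na/m)=O(cm)$, and the separations in the first coordinate are of order $m^{-\gamma-1}$. Fano's inequality completes the proof. ∎

The exponent $\rho$ exceeds $(\gamma+1)/(\gamma+2)$ exactly when $\alpha>(\gamma+2)/(\gamma+1)$. In this range, the worst-case error of Theorem 1 for the entire curves is smaller, by a power of $n$, than that of any estimator in Theorem 3 for a single score.

## 7 Examples

We compare these rates with what is possible when the features are known to be $\psi_k=e_k=\phi_k$. Each score then has at most two constant pieces. Applying Lemma 5(a) to each of the first $K$ scores gives a risk at most a multiple of $n^{-1}\log n\sum_{k\le K}\lambda_k+K^{-2s}$. When $\alpha>1$, all scores can be retained, and the risk is $O(n^{-1}\log n)$.

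**Table 1.** Average squared error with known and unknown features.

| Noise | Means | Known features (upper bound) | Unknown features (minimax rate) |
|---|---|---|---|
| White | $0<s<1/2$ | $(\log n/n)^{2s/(2s+1)}$ | $n^{-2s/(4s+1)}$ |
| White | $s>1/2$ | $(\log n/n)^{2s/(2s+1)}$ | $n^{-2s/(2s+2)}$ |
| $1<\alpha<\sqrt3$ | $s=0$ | $\log n/n$ | $n^{-1/(3-\alpha)}$ |
| $\alpha>\sqrt3$ | $s=0$ | $\log n/n$ | $n^{-(\alpha+2)/(\alpha+3)}$ |
| Brownian | $s=0$ | $\log n/n$ | $n^{-4/5}$ |

The first two rows concern the white noise model of Li and Ghosal (2018). For $s>1/2$, ignorance of the features turns the rate for a smooth function of one variable into the rate for a smooth function of two variables. Segmentation of a truncated expansion is then optimal.

For bounded means in Brownian noise, the segmentation bound (14) on the whole space gives $n^{-1/2}$ up to a logarithm. By Theorem 3, methods based on a prescribed finite number of principal components cannot improve on $n^{-2/3}$. The optimal rate $n^{-4/5}$ requires the information in the quiet directions.

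The quantity $\|f_i-f_{i'}\|^2$ is the sum of the squared jumps of the features that change between times $i$ and $i'$. It is a weighted, basis-free counterpart of the dissimilarity from which Li and Ghosal define their overall change point. The triangle inequality gives
$$\frac1{n^2}\sum_{i,i'}\big(\|\hat f_i-\hat f_{i'}\|-\|f_i-f_{i'}\|\big)^2\le4\,\ell(\hat f,f),$$
so Theorem 1 also bounds the error in this distance matrix. We do not claim that this bound is optimal for the distances.

The exact logarithmic factors at $s=1/2$, $\alpha=1$ and $\alpha=\alpha_*$ remain open. We also do not know whether all the rates for $\alpha>1$ can be attained in polynomial time, since Section 3.2 uses a rank-constrained fit and a search over subsets.
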